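# Conformalized Multiple Testing after Arbitrary Selection: Exact FDR Control and the Sharp Price of Instability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictive models are often used to find individuals of interest within a subgroup that was itself chosen from the data. Wang, Huo, Peng and Zou showed that the Benjamini–Hochberg procedure on selective conformal p-values controls the false discovery rate (FDR) in this setting, provided that the selection rule is strongly stable. We obtain the same finite-sample bound for every selection rule, with no stability or symmetry condition. Each discovery is checked by swapping it with one random calibration unit and rerunning the rule. Under strong stability every check passes and the original procedure is recovered. For a general rule, let $\Delta$ measure how many selection decisions such swaps change. Averaged over the nominal level, the checks remove a fraction $O(\Delta/r)$ of the discoveries when there are at least $r$ of them. A matching lower bound holds for every procedure that controls the FDR. For mean thresholding of a bounded variable with bounded density, the average cost is $O(\log m)$ discoveries among $m$ test units. A variant with only $B$ checks in total exceeds the FDR bound by at most $1/(eB)$.

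## 1 Introduction

Screening with a predictive model often has two stages. A hospital may cluster its incoming patients and then look for undiagnosed cases in one cluster. A laboratory may discard compounds of above-average cost and then search the rest for active ones. The error guarantee is needed for the final list, and it must account for the first stage.

Let $Z_l=(X_l,Y_l)$ be indexed by a labeled set $\mathcal C=\{1,\dots,n\}$ and a test set $\mathcal U=\{n+1,\dots,n+m\}$. We observe $\mathcal D=((Z_i)_{i\in\mathcal C},(X_j)_{j\in\mathcal U})$. For a target region $\mathcal A$, the hypotheses are

$$H_{0,j}:Y_j\notin\mathcal A\quad\text{versus}\quad H_{1,j}:Y_j\in\mathcal A,\qquad j\in\mathcal U .$$

Write $\mathcal C_0$ and $\mathcal U_0$ for the null indices in the two sets. A rejection set $\mathcal R$ has

$$\mathrm{FDP}(\mathcal R)=\frac{|\mathcal R\cap\mathcal U_0|}{1\vee|\mathcal R|},\qquad \mathrm{FDR}(\mathcal R)=\mathbb E[\mathrm{FDP}(\mathcal R)].$$

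A selection rule picks a set $G\subseteq\mathcal C\cup\mathcal U$, and only units in $G\cap\mathcal U$ may be rejected.

The selective conformal p-value (SCPV) procedure of Wang et al. [19] calibrates the selected test units against the selected null labeled units. It then applies the Benjamini–Hochberg (BH) procedure [6]. Their main result, Theorem 3.2, states that for i.i.d. data and a strongly stable rule the p-values are valid and

$$\mathrm{FDR}\le\alpha\pi_0,\qquad \pi_0:=\mathbb E\left[\frac{|G\cap\mathcal U_0|}{1\vee|G\cap\mathcal U|}\right].\tag{1}$$

Strong stability excludes mean thresholding and clustering of the test data, and [19] leaves unstable rules as an open direction. Some correction is necessary for such rules, since the FDR of SCPV under mean thresholding can be arbitrarily close to one (Proposition 3.6). We give a correction for all rules and determine its cost.

### 1.1 Our contributions

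- **Validity for every rule.** We construct valid selective p-values and a procedure satisfying (1) for any rule, including rules that use the labels or the order of the data (Theorem 3.2). Only the null observations need to be exchangeable. For strongly stable rules the procedure is SCPV itself.
- **Few reruns.** If the rule uses the responses only through their null status, one rerun per discovery suffices. With 37 reruns in total, the FDR is at most $\alpha\pi_0+0.01$ for all $n$ and $m$.
- **A bound on the lost discoveries.** Theorem 3.4 holds for every data set and every rule, with no distributional assumption. It also bounds the excess FDR of uncorrected SCPV.
- **Optimality.** No procedure with FDR at most $\alpha$ can improve the order of the lost fraction, even if it knows the distribution (Theorem 3.5).

### 1.2 Connections to existing works

**Multiple testing.** Conditional calibration [8] controls the FDR through hypothesis-specific thresholds followed by pruning. Lee and Ren [16] develop an e-value version, implemented by repeated resampling. The last step of our algorithm is a special case of homogeneous pruning [14] and of randomized e-BH [20].

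**Conformal inference.** FDR control with conformal p-values is studied in [5, 13, 17], and we use the leave-one-out identity of [13, 17]. Data-dependent scores are allowed by Bai and Jin [2] under permutation equivariance, by Huo et al. [12] through permutation p-values, and by Gui et al. [10] under a masking protocol. Refitting an asymmetric algorithm after one random swap is due to Barber et al. [4], who draw the swap with fixed weights. Our swap is drawn from a data-dependent set, and we correct for this with an acceptance ratio in the manner of Hastings [11]. Our instability measures are related to algorithmic stability [7], which is also used to bound excess error in [1, 3].

**Selective inference.** Selecting the calibration data with the same rule as the test data goes back to Bao et al. [3]. Gazin et al. [9] obtain FDR control for exchangeable rules. The closest general methods are those of Jin and Ren [15] and Zheng and Jin [21], which target selection-conditional coverage. The first treats rules that are symmetric in the labeled data and, in general, tries all $n$ swaps for each selected unit. The second treats asymmetric rules with $M$ random permutations, giving p-values no smaller than $1/(M+1)$.

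Combining these tools with conditional calibration is a natural way to obtain some valid procedure for a general rule, so we do not claim that existence alone is new. Our contributions are the single-swap construction, which preserves both SCPV and (1), and the matching bounds on its cost. We know of no comparable cost bound for the earlier methods.

## 2 Methodology

### 2.1 Recap: selective conformal p-values

Let $V_l=V(X_l)$ be a fixed real score, with small values pointing to the alternative. Ties are allowed. A *selection rule* is any measurable map $\mathbf S$ from the observed data to a set $G=\mathbf S(\mathcal D)\subseteq\mathcal C\cup\mathcal U$. If the rule uses an independent random seed, we hold the seed fixed. The rules of [19] correspond to $G=\{l:\mathbf S_{\mathcal D_c,\mathcal D_u}(X_l)=1\}$.

For any $H\subseteq\mathcal C\cup\mathcal U$ and $j\in H\cap\mathcal U$, put

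$$s(H)=|H\cap\mathcal U|,\qquad c(H)=1+|H\cap\mathcal C_0|,\qquad p_j(H)=\frac{1+|\{i\in H\cap\mathcal C_0:V_i\le V_j\}|}{c(H)}.$$

Let $\mathcal R_\alpha(H)$ be the BH rejection set for these p-values, with critical values $\alpha k/s(H)$. SCPV, as analyzed in the proof of [19, Theorem 3.2], returns $\mathcal R_\alpha:=\mathcal R_\alpha(G)$.

We use *strong stability* in the form that this proof needs. For each $j\in\mathcal U$ there must be a selection function $\mathbf S^{(j)}$, determined by the unordered collection $\{Z_i:i\in\mathcal C\cup\{j\}\}$ and the other test covariates, such that for all data values

$$j\in G\iff\mathbf S^{(j)}(X_j)=1,\qquad j\in G\implies G=\{l:\mathbf S^{(j)}(X_l)=1\}.$$

Joint-exchangeable rules and top-$K$ selection have this property. A literal reading of the "Replace" clause in [19, Definition 3.1] would be too broad. It admits the rule that discards the lower-scoring half of $\mathcal C_0$, which invalidates the p-values. Our results cover that rule too.

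### 2.2 The swap check

Fix $j\in\mathcal U$, $i\in\mathcal C_0$ and a null response $y\notin\mathcal A$. Put $(X_j,y)$ in position $i$ and $X_i$ in position $j$, and rerun the rule. Let $G^{ij}_y$ be the set of units it selects, recorded under their *original* indices. Set $G^{jj}_y=G$.

If the rule uses only covariates, or uses responses only through their null status, then $G_y^{ij}$ does not depend on $y$. Otherwise we take the worst case over $y\notin\mathcal A$. All such infima and suprema are assumed measurable.

For $j\in G\cap\mathcal U$, let $\mathcal P_j=(G\cap\mathcal C_0)\cup\{j\}$, a set of size $c(G)$. For $j\in\mathcal R_\alpha$, define

$$\rho_\alpha(j,i,H)=\mathbb 1\{i\in H,\ j\in\mathcal R_\alpha(H)\}\,\min\left\{1,\frac{c(G)\,|\mathcal R_\alpha|}{c(H)\,|\mathcal R_\alpha(H)|}\right\}.\tag{2}$$

Here $\mathcal R_\alpha(H)$ is computed on the original data, with $H$ in place of $G$. To *check* $j$, draw $I$ uniformly from $\mathcal P_j$ and let $j$ pass with probability $\inf_y\rho_\alpha(j,I,G_y^{Ij})$.

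---

**Algorithm 1** Swap-checked SCPV

**Input:** data $\mathcal D$, rule $\mathbf S$, score $V$, level $\alpha\in(0,1)$.

**Step 1 (Selection)** Compute $G=\mathbf S(\mathcal D)$.

**Step 2 (BH procedure)** Compute $\mathcal R_\alpha$. If it is empty, return $\emptyset$.

**Step 3 (Checking)** Check each $j\in\mathcal R_\alpha$ once. Let $\mathcal R^+$ be the set of units that pass.

**Output:** $\hat{\mathcal R}_\alpha=\mathcal R^+$ with probability $|\mathcal R^+|/|\mathcal R_\alpha|$, and $\hat{\mathcal R}_\alpha=\emptyset$ otherwise.

---

A cheaper variant draws $B\ge1$ units from $\mathcal R_\alpha$, uniformly with replacement, and checks them independently. Its output $\hat{\mathcal R}^B_\alpha$ is all of $\mathcal R_\alpha$ if every check passes, and is empty otherwise.

A single swap also yields a p-value for each $j\in G\cap\mathcal U$. Draw $I$ as above and an independent $\xi\sim\mathrm{Unif}(0,1)$. With $H=G^{Ij}_y$, set

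$$\tilde p_j(y)=\begin{cases}p_j(H)&\text{if } I,j\in H\text{ and }\xi\le c(G)/c(H),\\ 1&\text{otherwise,}\end{cases}\qquad \tilde p_j=\sup_y\tilde p_j(y).$$

## 3 Theoretical guarantee

**Assumption 3.1.** Given $\mathcal C_0\cup\mathcal U_0$ and the non-null observations, the null observations are exchangeable.

This holds for i.i.d. data. It also permits different null proportions in the labeled and test sets.

Let $\rho_j$ be the probability, given $\mathcal D$, that $j\in\mathcal R_\alpha$ passes its check. A uniformly chosen discovery fails with probability

$$\ell_\alpha=\frac1{1\vee|\mathcal R_\alpha|}\sum_{j\in\mathcal R_\alpha}(1-\rho_j).$$

**Theorem 3.2.** *Under Assumption 3.1, the following hold for every selection rule and every $\alpha\in(0,1)$.*

*(a) $\Pr(\tilde p_j\le t\mid j\in G\cap\mathcal U_0)\le t$ for all $t\in[0,1]$.*

*(b) $\mathrm{FDR}(\hat{\mathcal R}_\alpha)\le\alpha\pi_0$.*

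*(c) $\mathrm{FDR}(\hat{\mathcal R}^B_\alpha)\le\alpha\pi_0+1/(eB)$.*

*(d) Uncorrected SCPV satisfies $\mathrm{FDR}(\mathcal R_\alpha)\le\alpha\pi_0+\mathbb E[\ell_\alpha]$.*

The proof rests on a change of variables. For null $i$ and $j$, the swap preserves the law of the data and exchanges $G$ with the rerun selection. A comparison of $V_j$ with the rerun calibration set therefore becomes a comparison of $V_i$ with the original one. Summing over $i$ then counts ranks within a single set, however much the reruns differ from one another. The ratio in (2) gives each term the correct weight, and we obtain

$$\mathbb E\left[\frac{1}{1\vee|\mathcal R_\alpha|}\sum_{j\in\mathcal R_\alpha\cap\mathcal U_0}\rho_j\right]\le\alpha\pi_0 .\tag{3}$$

Parts (b) to (d) follow from (3). All proofs are in Appendix A.

### 3.1 Stable selection

Call a rule *swap-closed* if $G_y^{ij}=G$ whenever $j\in G\cap\mathcal U$, $i\in\mathcal P_j$ and $y\notin\mathcal A$.

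**Corollary 3.3.** *Every strongly stable rule is swap-closed. For a swap-closed rule, $\tilde p_j=p_j(G)$ and $\hat{\mathcal R}_\alpha=\mathcal R_\alpha$. Hence, under Assumption 3.1, SCPV has valid p-values and satisfies (1).*

This recovers [19, Theorem 3.2] for a strictly larger class. For example, selecting whichever of several fixed strata holds the most test units is swap-closed. It is not strongly stable, because one test unit can decide which stratum wins.

### 3.2 The price of instability

Measure the distance of a set $H$ from $G$ by

$$d(H)=|(G\triangle H)\cap\mathcal U|+\frac{s(G)}{c(G)}\,|(G\triangle H)\cap\mathcal C_0| .$$

This counts changed decisions, with labeled units rescaled to the size of the selected test set. For $j\in G\cap\mathcal U$, define

$$\omega_j=\frac1{c(G)}\sum_{i\in\mathcal P_j}\sup_y\mathbb 1\big\{\{i,j\}\not\subseteq G_y^{ij}\big\},\qquad \delta_j=\frac1{c(G)}\sum_{i\in\mathcal P_j}\sup_y d(G_y^{ij}).$$

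Thus $\omega_j$ is the chance that a swap deselects one of the two swapped units, and $\delta_j$ is the average number of decisions it changes. Put

$$\Omega=\sum_{j\in G\cap\mathcal U}\omega_j,\qquad\delta=\max_{j\in G\cap\mathcal U}\delta_j,\qquad\Delta=\Omega+\delta .$$

All three vanish for swap-closed rules. Algorithm 1 does not need to know them. Let $k_j=|\{l\in G\cap\mathcal U:V_l\le V_j\}|$.

**Theorem 3.4.** *For every rule and every data set,*

$$\mathbb E\big[|\mathcal R_\alpha\setminus\hat{\mathcal R}_\alpha|\mid\mathcal D\big]\le2\ell_\alpha|\mathcal R_\alpha|,\qquad \Pr(\hat{\mathcal R}_\alpha^B\ne\mathcal R_\alpha\mid\mathcal D)\le B\ell_\alpha .\tag{4}$$

*Moreover, the following bounds hold.*

*(a) For every integer $r\ge1$,*

$$\int_0^1\ell_\alpha\,\mathbb 1\{|\mathcal R_\alpha|\ge r\}\,d\alpha\ \le\ \frac\Omega r+\sum_{j\in G\cap\mathcal U}\frac{6\delta_j}{(k_j\vee r)^2}\ \le\ \frac{\Omega+12\delta}{r}.$$

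*(b) The number of lost discoveries satisfies*

$$\int_0^1\mathbb E\big[|\mathcal R_\alpha\setminus\hat{\mathcal R}_\alpha|\mid\mathcal D\big]\,d\alpha\le2\Omega+12\delta(1+\log m).$$

*(c) Fix $\alpha$ and $0<h<\min(\alpha,1-\alpha)$, and let $r_\pm=|\mathcal R_{\alpha\pm h}|$. If $r_-\ge1$, then*

$$\ell_\alpha\le\log\frac{r_+}{r_-}+\frac1{r_-}\sum_{j\in\mathcal R_{\alpha-h}}\Big(\omega_j+\frac{2\delta_j}{h\,r_-}\Big).$$

At a particular level, one changed decision can alter the BH set drastically. Part (a) shows that such levels occupy little of the unit interval. Part (c) applies at any fixed level where the number of discoveries varies slowly.

The next result shows that each of the two terms in (a) is necessary.

**Theorem 3.5.** *Fix $\alpha_0\in(0,1)$ and integers $K\ge80/\alpha_0$ and $r\ge4K/\alpha_0$. There are an i.i.d. model and two covariate-based rules with the following properties as $n=m\to\infty$. With probability tending to one, the first rule has $\Omega\le K$ and $\delta\le2$, and the second has $\Omega=0$ and $\delta\le10K$. For either rule and every $\alpha\in[\alpha_0,1)$, we have $\Pr(|\mathcal R_\alpha|\ge r)\to1$ and*

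$$\liminf\ \mathrm{FDR}(\mathcal R_\alpha)\ge\alpha+\frac{\alpha_0(1-\alpha)}{80}\cdot\frac Kr .$$

*Furthermore, every procedure $\mathcal T\subseteq G\cap\mathcal U$ with $\mathrm{FDR}(\mathcal T)\le\alpha$ in this model satisfies*

$$\liminf\ \mathbb E\left[\frac{|\mathcal R_\alpha\setminus\mathcal T|}{1\vee|\mathcal R_\alpha|}\right]\ge\frac{\alpha_0(1-\alpha)}{80}\cdot\frac Kr .$$

By Fatou's lemma, these bounds can be integrated over $[\alpha_0,1)$. The order $\Delta/r$ is therefore sharp both for the excess FDR of SCPV and for the fraction of its discoveries that must be given up.

### 3.3 Mean selection and other threshold rules

The mean rule selects $G=\{l:T_l<m^{-1}\sum_{j\in\mathcal U}T_j\}$, where $T_l=T(X_l)$. Appendix D of [19] raises the question of whether the uncorrected procedure is valid for this rule. In general it is not.

**Proposition 3.6.** *Fix $\alpha\in(0,1)$ and consider the mean rule.*

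*(a) For each $m\ge2$, the supremum of $\mathrm{FDR}(\mathcal R_\alpha)$ over $n$ and over i.i.d. models for $(T,V,Y)$ equals one.*

*(b) There are i.i.d. models with $n=m\to\infty$ in which the adaptive p-values of [19, equation (4)] give $\liminf\mathrm{FDR}\ge1/e$. This holds both with BH and with the conditional calibration of [19, Appendix B].*

The reason for (b) is that one test unit can change how many others are selected. The mean rule thus does not meet the weak stability condition of [19].

Algorithm 1 remains valid in these examples. In regular cases it also costs little.

**Proposition 3.7.** *Let the data be i.i.d. and $G=\{l:g_{\mathcal D}(X_l)<0\}$. Suppose that changing one observation changes $g_{\mathcal D}$ by at most $\beta$ in supremum norm. Suppose also that $\Pr(|g_{\mathcal D}(X)|\le u)\le\Lambda u$ for each fixed $\mathcal D$, a fresh $X$ and all $u>0$. Then for $\theta\in(0,1]$,*

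$$\mathbb E\big[\Delta\,\mathbb 1\{c(G)\ge\theta n\}\big]\le12\Lambda\beta m/\theta .$$

Consider the mean rule with $T\in[0,1]$ having density at most $f$. Then $\beta=1/m$ and $\Lambda=2f$, so the bound is $24f/\theta$. If $\Pr(T<\mathbb ET,\ Y\notin\mathcal A)>\theta$, Hoeffding's inequality makes $\Pr(c(G)<\theta n)$ exponentially small in $\min(n,m)$. For $n\asymp m$, Theorem 3.4(b) then bounds the expected loss, averaged over $\alpha$, by $O(\log m)$ discoveries.

### 3.4 Clustering of the test data

For a covariate-based rule, the set $G^{ij}$ is defined for every $i\in\mathcal C$. Let

$$\gamma=\max_{i\in\mathcal C,\ j\in\mathcal U,\ l\in\mathcal C\cup\mathcal U}\Pr(l\in G\triangle G^{ij}).$$

**Proposition 3.8.** *Let the rule be covariate-based, let $\theta,\epsilon\in(0,1]$, and put $\mathcal E=\{c(G)\ge\theta n\}$. Then*

$$\mathbb E\left[\mathbb 1_{\mathcal E}\int_0^1\ell_\alpha\mathbb 1\{|\mathcal R_\alpha|\ge\epsilon m\}\,d\alpha\right]\le\frac{14\gamma}{(\theta\epsilon)^2}.$$

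*Suppose further that $\gamma\to0$, that $\Pr(\mathcal E)\to1$, and that $|\mathcal R_a|/m\to\varphi(a)$ in probability for all $a$ near $\alpha$. If $\varphi$ is positive and continuous at $\alpha$, then $\mathbb E[\ell_\alpha]\to0$.*

For i.i.d. data, the swapped covariates have the original law. Hence, for any fixed region $\mathcal X_*$,

$$\gamma\le2\max_l\Pr\big(\mathbb 1\{l\in G\}\ne\mathbb 1\{X_l\in\mathcal X_*\}\big).$$

So $\gamma\to0$ for every rule that converges to a fixed region in this sense.

For example, run $k$-means on the test covariates and select the cell whose center has the smallest first coordinate. Suppose that $\mathbb E\|X\|^2<\infty$ and that the optimal population set of $k'$ centers is unique for each $k'\le k$. Pollard's theorem [18] then gives almost sure convergence of the optimal empirical centers. If $X$ has a density and the limiting center with smallest first coordinate is unique, it follows that $\gamma\to0$. These conditions are used only for power. FDR control holds without them.

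## 4 Limitations and discussions

The selection rule must be available for rerunning. If it uses the exact values of null responses, a check also requires an optimization over $y$.

Algorithm 1 is randomized and may return the empty set. One can reduce this risk by running it at a level $\alpha'<\alpha$ and reporting $\mathcal R^+$ with probability $\min\{1,\alpha|\mathcal R^+|/(\alpha'|\mathcal R_{\alpha'}|)\}$. By (3), the bound (1) still holds. The set $\mathcal R^+$ is then always reported when the fraction of failed checks is at most $1-\alpha'/\alpha$.

Our optimality result concerns the lost fraction relative to SCPV. We do not know whether the logarithm in Theorem 3.4(b) is necessary. The results are theoretical, and we report no numerical experiments.

## A Technical proofs

### A.1 Notation and auxiliary lemmas

Fix $j\in\mathcal U$ and put $\mathcal N_j=\mathcal C_0\cup\{j\}$. For a set $H$ that meets $\mathcal N_j$, let $F_H$ be the empirical distribution function of $\{V_i:i\in H\cap\mathcal N_j\}$. Let $s_j(H)=1+|(H\cap\mathcal U)\setminus\{j\}|$. Let $r_j(H)\ge1$ be the number of BH rejections at level $\alpha$ among the $s_j(H)$ values

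$$0\quad\text{and}\quad F_H(V_l),\quad l\in(H\cap\mathcal U)\setminus\{j\}.$$

Call a statistic of the data and $H$ *$j$-symmetric* if it depends only on the two multisets of scores indexed by $H\cap\mathcal N_j$ and $(H\cap\mathcal U)\setminus\{j\}$. The quantities $F_H$, $|H\cap\mathcal N_j|$, $s_j(H)$ and $r_j(H)$ are $j$-symmetric. If $j\in H$, then

$$p_j(H)=F_H(V_j),\qquad c(H)=|H\cap\mathcal N_j|,\qquad s(H)=s_j(H).$$

The first lemma is the leave-one-out identity of [13, 17]. We include a proof that allows ties.

**Lemma A.1.** *Let $j\in H$. Then $r_j(H)\ge|\mathcal R_\alpha(H)|$. Also, $j\in\mathcal R_\alpha(H)$ if and only if $p_j(H)\le\alpha r_j(H)/s_j(H)$, and in that case $|\mathcal R_\alpha(H)|=r_j(H)$.*

*Proof.* The modified values are no larger than the original p-values, which gives the first claim. If $V_l\ge V_j$, then $F_H(V_l)=p_l(H)$. If $V_l<V_j$, both are at most $p_j(H)$. So for every $u\ge p_j(H)$, the two lists have equally many entries at most $u$.

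Call $k$ feasible for a list if at least $k$ of its entries are at most $\alpha k/s(H)$. The BH count is the largest feasible $k$. The two lists have the same feasible values in the range $k\ge s(H)p_j(H)/\alpha$. Each side of the claimed equivalence says that this range contains a feasible value, and in that case the two maxima agree. ∎

**Lemma A.2.** *Suppose Assumption 3.1 holds. On $\{j\in\mathcal U_0\}$, write $G^{ij}=G^{ij}_{Y_j}$. For all nonnegative $j$-symmetric statistics $w$ and $t$,*

$$\mathbb E\left[\mathbb 1\{j\in G\cap\mathcal U_0\}\sum_{i\in\mathcal P_j}\frac{\mathbb 1\{i,j\in G^{ij},\ p_j(G^{ij})\le t(G^{ij})\}}{c(G^{ij})}\,w(G^{ij})\right]\le\mathbb E\big[\mathbb 1\{j\in G\cap\mathcal U_0\}\,w(G)\,t(G)\big].$$

*Proof.* Condition on the null index set, assumed to contain $j$, and on the non-null observations. For $i\in\mathcal N_j$, let $E_i=\{i,j\in G\cap G^{ij}\}$. The variable on the left is $\sum_{i\in\mathcal N_j}Q_i(\mathbf Z)$, where $\mathbf Z=(Z_1,\dots,Z_{n+m})$ and

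$$Q_i(\mathbf Z)=\mathbb 1_{E_i}\,\frac{w(G^{ij})}{|G^{ij}\cap\mathcal N_j|}\,\mathbb 1\{F_{G^{ij}}(V_j)\le t(G^{ij})\}.$$

Let $\tau$ transpose $i$ and $j$, and let $\mathbf Z^\tau$ be the permuted data. Then $\mathbf Z^\tau$ has the same conditional law as $\mathbf Z$. By the definition of the swap,

$$G(\mathbf Z^\tau)=\tau\big(G^{ij}(\mathbf Z)\big),\qquad G^{ij}(\mathbf Z^\tau)=\tau\big(G(\mathbf Z)\big).$$

In particular, $E_i$ is invariant under $\tau$. A $j$-symmetric statistic takes the same value at $(\mathbf Z^\tau,\tau(H))$ as at $(\mathbf Z,H)$. Therefore

$$Q_i(\mathbf Z^\tau)=\mathbb 1_{E_i}\,\frac{w(G)}{|G\cap\mathcal N_j|}\,\mathbb 1\{F_G(V_i)\le t(G)\},$$

with the right side evaluated at $\mathbf Z$.

Now use $\mathbb E Q_i(\mathbf Z)=\mathbb EQ_i(\mathbf Z^\tau)$, bound $\mathbb 1_{E_i}$ by $\mathbb 1\{i,j\in G\}$, and sum over $i$. At most $t(G)|G\cap\mathcal N_j|$ indices $i\in G\cap\mathcal N_j$ satisfy $F_G(V_i)\le t(G)$. This gives the claim. ∎

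### A.2 Proof of Theorem 3.2

For null $j$, the true response $Y_j$ is among the values of $y$ over which the worst case is taken.

For (a), let $t<1$. On $\{j\in G\cap\mathcal U_0\}$,

$$\Pr(\tilde p_j\le t\mid\mathbf Z)\le\sum_{i\in\mathcal P_j}\frac1{c(G)}\cdot\frac{c(G)}{c(G^{ij})}\,\mathbb 1\{i,j\in G^{ij},\ p_j(G^{ij})\le t\}.$$

Lemma A.2 with $w=1$ and constant $t$ proves (a).

On the same event, (2) and Lemma A.1 give

$$\begin{aligned}\frac{\mathbb 1\{j\in\mathcal R_\alpha\}\rho_j}{1\vee|\mathcal R_\alpha|}&\le\sum_{i\in\mathcal P_j}\frac{\mathbb 1\{i\in G^{ij},\ j\in\mathcal R_\alpha(G^{ij})\}}{c(G^{ij})\,(1\vee|\mathcal R_\alpha(G^{ij})|)}\\&=\sum_{i\in\mathcal P_j}\frac{\mathbb 1\{i,j\in G^{ij},\ p_j(G^{ij})\le\alpha r_j(G^{ij})/s_j(G^{ij})\}}{c(G^{ij})\,r_j(G^{ij})}.\end{aligned}$$

Apply Lemma A.2 with $w=1/r_j$ and $t=\alpha r_j/s_j$. This yields

$$\mathbb E\left[\frac{\mathbb 1\{j\in\mathcal R_\alpha\cap\mathcal U_0\}\rho_j}{1\vee|\mathcal R_\alpha|}\right]\le\alpha\,\mathbb E\left[\frac{\mathbb 1\{j\in G\cap\mathcal U_0\}}{1\vee s(G)}\right].$$

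Summing over $j$ proves (3). Let $\Phi$ denote the variable inside the expectation in (3).

For (b), the output step of Algorithm 1 gives

$$\mathbb E[\mathrm{FDP}(\hat{\mathcal R}_\alpha)\mid\mathbf Z,\mathcal R^+]=\frac{|\mathcal R^+\cap\mathcal U_0|}{1\vee|\mathcal R_\alpha|}.$$

The conditional mean of the right side given $\mathbf Z$ is $\Phi$.

For (d), note that $\mathrm{FDP}(\mathcal R_\alpha)\le\Phi+\ell_\alpha$.

For (c), all $B$ checks pass with conditional probability $(1-\ell_\alpha)^B$. Hence

$$\mathbb E[\mathrm{FDP}(\hat{\mathcal R}^B_\alpha)\mid\mathbf Z]\le(\Phi+\ell_\alpha)(1-\ell_\alpha)^B\le\Phi+\ell_\alpha e^{-B\ell_\alpha}\le\Phi+\frac1{eB}.\qquad∎$$

### A.3 Proof of Corollary 3.3

Let the rule be strongly stable. Take $j\in G\cap\mathcal U$ and $i\in G\cap\mathcal C_0$, and set $Y_j=y$, which does not change the observed data. Then $G=\{l:\mathbf S^{(j)}(X_l)=1\}$, so $\mathbf S^{(j)}(X_i)=1$. The swap leaves $\mathbf S^{(j)}$ unchanged. The new occupant of position $j$ is therefore selected, and the rule again agrees with $\mathbf S^{(j)}$. Thus $G_y^{ij}=G$.

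For a swap-closed rule, every rerun returns $G$. So (2) equals one and $\tilde p_j=p_j(G)$. ∎

### A.4 Proof of Theorem 3.4

Suppose $\mathcal R_\alpha\neq\emptyset$ and let $x=|\mathcal R^+|/|\mathcal R_\alpha|$. Given $\mathcal D$ and $\mathcal R^+$, the expected lost fraction is $1-x^2\le2(1-x)$. Also $\mathbb E[1-x\mid\mathcal D]=\ell_\alpha$. This proves the first part of (4). The second part is a union bound.

**Step 1: threshold form.** Define

$$N_H(t)=|\{l\in H\cap\mathcal U:V_l\le t\}|,\qquad M_H(t)=s(H)\,\frac{1+|\{i\in H\cap\mathcal C_0:V_i\le t\}|}{c(H)}.$$

The p-values are nondecreasing in the scores. So $l\in H\cap\mathcal U$ lies in $\mathcal R_\alpha(H)$ exactly when $M_H(t)\le\alpha N_H(t)$ for some $t\ge V_l$.

Write $N=N_G$, $M=M_G$ and $s=s(G)$. For $1\le k\le s$, put

$$q_k=\min\{M(t)/N(t):N(t)\ge k\}.$$

Then $|\mathcal R_\alpha|\ge k$ if and only if $\alpha\ge q_k$. Also $j\in\mathcal R_\alpha$ if and only if $|\mathcal R_\alpha|\ge k_j$.

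Let $d(H)\le d$. The fraction in $M_H(t)$ is a probability under the uniform law on $H\cap\mathcal C_0$ together with one extra point. The uniform laws on finite sets $P$ and $P'$ are within total variation distance $|P\triangle P'|/|P|$. Consequently,

$$|N_H(t)-N(t)|\le d,\qquad|M_H(t)-M(t)|\le d,\qquad1-\frac{c(G)}{c(H)}\le\frac ds .\tag{5}$$

We use the inequality $1-\min(1,ab)\le(1-a)_++(1-b)_+$ for $a,b\ge0$. If $i,j\in H$ and $j\in\mathcal R_\alpha$, it gives

$$1-\rho_\alpha(j,i,H)\le\mathbb 1\{j\notin\mathcal R_\alpha(H)\}+\left(1-\frac{|\mathcal R_\alpha|}{1\vee|\mathcal R_\alpha(H)|}\right)_++\frac ds .\tag{6}$$

In the next two steps, fix $k$ with $k_j\le k\le s$ and let $q_k\le\alpha<1$.

**Step 2: the first term of (6).** Choose $t$ with $N(t)\ge k$ and $M(t)=q_kN(t)$. Since $N(t)\ge k_j$, we have $t\ge V_j$. If $\alpha\ge q_k+2d/k$, then (5) gives

$$\alpha N_H(t)\ge\alpha N(t)-d\ge M(t)+d\ge M_H(t),$$

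so $j\in\mathcal R_\alpha(H)$. The first term is therefore at most $\mathbb 1\{\alpha<q_k+2d/k\}$.

**Step 3: the second term of (6).** Put $r_0=|\mathcal R_\alpha|\ge k$ and $r'=|\mathcal R_\alpha(H)|$. We may assume $r'>r_0$. Choose $t$ with $N_H(t)=r'$ and $M_H(t)\le\alpha r'$. By (5), $N(t)\ge r'-d$ and $M(t)\le\alpha N(t)+2d$. Hence

$$\alpha<q_l\le\alpha+2d/l\qquad\text{for all integers } l \text{ with } r_0<l\le N(t).\tag{7}$$

Write $1-r_0/r'=\sum_{l=r_0+1}^{r'}1/r'$. At most $d$ of these indices exceed $N(t)$, and each contributes at most $1/k$. Each remaining index satisfies (7) and contributes at most $1/l$.

**Step 4: integration.** For $q_k\le\alpha<1$, the previous steps give

$$1-\rho_\alpha(j,i,H)\le\mathbb 1\Big\{\alpha<q_k+\frac{2d}k\Big\}+\frac{2d}k+\sum_{l=k+1}^s\frac1l\,\mathbb 1\Big\{q_l-\frac{2d}l\le\alpha<q_l\Big\}.$$

This holds simultaneously for all $H$ that contain $i,j$ and have $d(H)\le d$. The integral of the right side over $[q_k,1)$ is at most

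$$\frac{2d}k+\frac{2d}k+2d\sum_{l>k}l^{-2}\le\frac{6d}k .$$

Take $d=\sup_yd(G_y^{ij})$. If $\{i,j\}\not\subseteq G_y^{ij}$ for some $y$, bound the failure probability by one instead. Averaging over $i\in\mathcal P_j$ gives

$$\int_0^1\mathbb 1\{|\mathcal R_\alpha|\ge k\}(1-\rho_j)\,d\alpha\le\omega_j+\frac{6\delta_j}k\qquad\text{for all }k\ge k_j .\tag{8}$$

For $k>s$ the left side is zero.

For (a), apply (8) with $k=k_j\vee r$, use $1/|\mathcal R_\alpha|\le1/k$, and sum over $j$. The $l$-th smallest of the $k_j$ is at least $l$. The second inequality then follows from $\sum_{l\ge1}(l\vee r)^{-2}\le2/r$.

For (b), apply (8) with $k=k_j$, and use (4) and $\sum_j1/k_j\le1+\log m$.

**Step 5: a fixed level.** Let $j\in\mathcal R_{\alpha-h}$, $i,j\in H$ and $d(H)\le d$. Suppose first that $d\le hr_-/2$. Step 2 with $k=r_-$ shows that $j\in\mathcal R_\alpha(H)$. In Step 3, (7) shows that $N(t)\le r_+$, so $r'\le r_++d$. By (6),

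$$1-\rho_\alpha(j,i,H)\le1-\frac{r_0}{r_+}+\frac{2d}{r_-}\le1-\frac{r_0}{r_+}+\frac{2d}{hr_-}.$$

If $d>hr_-/2$, the last expression exceeds one, so it is still an upper bound.

Average over $i$ as in Step 4 and sum over $j\in\mathcal R_{\alpha-h}$. The units of $\mathcal R_\alpha\setminus\mathcal R_{\alpha-h}$ add at most $1-r_-/r_0$ to $\ell_\alpha$. Part (c) follows from $(1-r_-/r_0)+(1-r_0/r_+)\le\log(r_+/r_-)$. ∎

### A.5 Proof of Theorem 3.5

**The model.** Let $X\sim\mathrm{Unif}(0,3)$ and $V=X$. A unit is null exactly when $X>1$. Say that it has type 1, 2 or 3 according to the value of $\lceil X\rceil$. We work on the event, of probability tending to one, that each type has more than $4r$ test units. The rules may be defined arbitrarily when the units they require do not exist.

Both rules select all type 3 units, all labeled type 1 units, and the $a$ smallest type 1 test units. Let $b$ and $b'$ be the numbers of selected type 2 units in the test and labeled sets, and put $W=b-b'$.

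- *Rule 1* selects the $K$ smallest type 2 test units and no labeled type 2 unit. It takes $a=r$.
- *Rule 2* puts $L=\lfloor\alpha_0r/(4K)\rfloor$ and divides the $2KL$ smallest type 2 units of the pooled sample into consecutive blocks of size $2K$. In a block with an even number of test units, it selects only the test units. In any other block, it selects only the labeled units. It selects no other type 2 unit and takes $a=2r+1-2W$.

For both rules, $|W|\le r/2$, $b'\le\alpha_0r/2$ and $r\le a\le3r+1$. Let $m_3$ and $n_3$ count the type 3 units in the test and labeled sets. Then

$$\kappa:=\frac{s(G)}{c(G)}=\frac{a+b+m_3}{1+b'+n_3}\to1\quad\text{in probability}.$$

**Instability.** Under Rule 1, a swap admits at most one new test unit. It deselects a unit only when $j$ has type 2, and that unit is $j$. So $\delta\le2$ and $\Omega\le K$.

Under Rule 2, distinct selected units $i$ and $j$ never lie in the same block. A swapped block unit reverses the parity of its block and so remains selected in its new role. A swapped unit of type 1 becomes labeled and remains selected, and type 3 units are always selected. Hence $\Omega=0$.

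At most two blocks change, which affects at most $4K$ type 2 decisions. If $j$ lies in a block, that block lowers $W$ by $2K+1$. If $i$ lies in a block, that block raises $W$ by $2K+1$. So at most $4K+3$ type 1 decisions change. Thus $\delta\le4K\max(1,\kappa)+4K+3$, which is at most $10K$ with probability tending to one.

**The FDR of SCPV.** Let $\mathcal F$ record all types and the covariates of the units of types 1 and 2. It determines $G$. We have $1+b'\le\frac34\alpha a$. So when $\kappa\le4/3$, all $a+b$ selected test units of types 1 and 2 are rejected. On this event,

$$|\mathcal R_\alpha|\ge r,\qquad\mathrm{FDP}(\mathcal R_\alpha)=1-a/|\mathcal R_\alpha| .$$

Put $u=\mathbb E[1/|\mathcal R_\alpha|\mid\mathcal F]$. For a type 3 test unit $j$, let $J$ be the rank of $V_j$ among itself and the labeled type 3 scores. Given $\mathcal F$, the rank $J$ is uniform on $\{1,\dots,n_3+1\}$ and independent of $r_j=r_j(G)$.

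By Lemma A.1, $j$ is rejected exactly when $J\le\alpha r_j/\kappa-b'$. This cutoff is at most $n_3+1$. Using also $r_j\ge|\mathcal R_\alpha|$, we obtain

$$\mathbb E\left[\frac{\mathbb 1\{j\in\mathcal R_\alpha\}}{|\mathcal R_\alpha|}\,\Big|\,\mathcal F\right]\ge\mathbb E\left[\frac{\alpha r_j/\kappa-b'-1}{(n_3+1)\,r_j}\,\Big|\,\mathcal F\right]\ge\frac{\alpha/\kappa-(b'+1)u}{n_3+1}.$$

The left sides sum to $1-(a+b)u$ over the type 3 test units. Since $m_3/(n_3+1)\to1$ in probability, it follows that $(a+W-1)u\le1-\alpha+o_P(1)$. Therefore

$$\mathbb E[\mathrm{FDP}(\mathcal R_\alpha)\mid\mathcal F]=1-au\ge\alpha+(1-\alpha)\frac{W-1}{a+W-1}-o_P(1).\tag{9}$$

For Rule 1, the fraction in (9) equals $(K-1)/(r+K-1)\ge K/(4r)$.

For Rule 2, it equals

$$\frac{W-1}{2r-W}=\frac W{2r}+\frac{W^2}{2r(2r-W)}-\frac1{2r-W}\ge\frac W{2r}+\frac{W^2}{5r^2}-\frac1r .$$

Given the pooled covariate values, the test set is a uniformly random half. So the test counts of the blocks converge in law to independent $\mathrm{Bin}(2K,1/2)$ variables. A block with test count $x$ contributes $(x-K)+K(-1)^x$ to $W$. In the limit, this has mean zero. Its second moment is $K/2+K^2$, because the cross term vanishes under the symmetry $x\mapsto2K-x$.

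Since $W$ is bounded, $\mathbb EW\to0$ and $\lim\mathbb EW^2\ge LK^2\ge\alpha_0rK/8$. The limiting mean of the fraction is thus at least

$$\frac{\alpha_0K}{40r}-\frac1r\ge\frac{\alpha_0K}{80r}.$$

Taking expectations in (9) and using bounded convergence proves the FDR bound for both rules.

**Other procedures.** On the event above, every selected non-null test unit lies in $\mathcal R_\alpha$. So $\mathcal T\setminus\mathcal R_\alpha$ contains only nulls, and

$$\mathrm{FDP}(\mathcal T)\ge\mathrm{FDP}(\mathcal T\cap\mathcal R_\alpha)\ge\frac{|\mathcal T\cap\mathcal R_\alpha\cap\mathcal U_0|}{|\mathcal R_\alpha|}\ge\mathrm{FDP}(\mathcal R_\alpha)-\frac{|\mathcal R_\alpha\setminus\mathcal T|}{|\mathcal R_\alpha|}.$$

Take expectations and use $\mathrm{FDR}(\mathcal T)\le\alpha$. ∎

### A.6 Proof of Proposition 3.6

In both parts all units are null, so the FDR is the probability of making a rejection.

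(a) Let $X\sim\mathrm{Unif}(0,1)$, $V=X$ and $T=-e^{\lambda X}$. Then $G=\{l:X_l>w\}$, where $e^{\lambda w}=m^{-1}\sum_{j\in\mathcal U}e^{\lambda X_j}$. With $X_*=\max_{j\in\mathcal U}X_j$, almost surely

$$X_*-\lambda^{-1}\log m\le w<X_* .$$

In particular, some test unit is selected. As $n\to\infty$, each selected p-value converges to

$$\frac{X_j-w}{1-w}\le\frac{\log m}{\lambda(1-X_*)}.$$

BH rejects every selected test unit when all their p-values are at most $\alpha$. Hence

$$\liminf_{n\to\infty}\mathrm{FDR}(\mathcal R_\alpha)\ge\Pr\Big(1-X_*>\frac{\log m}{\lambda\alpha}\Big),$$

and the right side tends to one as $\lambda\to\infty$.

(b) Let $T=V=X$, where $X=-m$ with probability $1/m$ and $X\sim\mathrm{Unif}(0,1)$ otherwise. With probability tending to $1/e$, exactly one test unit equals $-m$. The test mean then lies in $(-m,0)$, so this is the only selected test unit.

Its adaptive p-value uses the labeled units below the mean of the other test units, and that mean tends to $1/2$. There are $(1/2+o_P(1))m$ such labeled units, of which $O_P(1)$ equal $-m$. The p-value is therefore $O_P(1/m)$. With a single selected unit, both procedures reject when the p-value is at most $\alpha$. ∎

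### A.7 Proof of Proposition 3.7

A swap changes two observations. So it can alter decisions only for units in $\mathcal M=\{l:|g_{\mathcal D}(X_l)|\le2\beta\}$. In particular, $\omega_j\le\mathbb 1\{j\in\mathcal M\}+|\mathcal M\cap\mathcal C|/c(G)$. It follows that each of $\Omega$ and $\delta$ is at most

$$|\mathcal M\cap\mathcal U|+\frac{s(G)}{c(G)}|\mathcal M\cap\mathcal C| .$$

Let $\mathcal D'$ be the data with observation $l$ replaced by an independent copy. Then $\mathcal D'$ is independent of $X_l$, so

$$\Pr(l\in\mathcal M)\le\Pr(|g_{\mathcal D'}(X_l)|\le3\beta)\le3\Lambda\beta .$$

On $\{c(G)\ge\theta n\}$ we have $s(G)/c(G)\le m/(\theta n)$. The expectation in the proposition is therefore at most $6\Lambda\beta m(1+1/\theta)\le12\Lambda\beta m/\theta$. ∎

### A.8 Proof of Proposition 3.8

On $\mathcal E$ we have $1/c(G)\le1/(\theta n)$ and $s(G)/c(G)\le m/(\theta n)$. Terms with $i=j$ contribute nothing to $\omega_j$ or $\delta_j$. Extending the remaining sums to all $i\in\mathcal C$ and $j\in\mathcal U$ gives

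$$\mathbb E[\mathbb 1_{\mathcal E}\,\Omega]\le\frac{2\gamma m}\theta,\qquad\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{j\in G\cap\mathcal U}\delta_j\Big]\le\frac m\theta\Big(\gamma m+\frac{\gamma m}\theta\Big)\le\frac{2\gamma m^2}{\theta^2}.\tag{10}$$

The first inequality of Theorem 3.4(a), with $r=\lceil\epsilon m\rceil$, now gives the bound

$$\frac{2\gamma}{\theta\epsilon}+\frac{12\gamma}{(\theta\epsilon)^2}\le\frac{14\gamma}{(\theta\epsilon)^2}.$$

For the second claim, fix a small $h$ with $\varphi(\alpha-h)>0$. By (10), the second term in Theorem 3.4(c) tends to zero in probability. The first term tends to $\log(\varphi(\alpha+h)/\varphi(\alpha-h))$. Since $0\le\ell_\alpha\le1$,

$$\limsup\mathbb E[\ell_\alpha]\le\log\frac{\varphi(\alpha+h)}{\varphi(\alpha-h)} .$$

Letting $h\to0$ completes the proof. ∎
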